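# Single-image X-ray tomography using Besov priors with a positivity link

Claude

*Autonomous unpublished manuscript*

ABSTRACT

The attenuation coefficient on a cube in $\mathbb R^n$, $n\ge2$, is modeled as $f=F(z)$. Here $z$ is a series of smoothness $H$ in sufficiently regular wavelets, whose rescaled coefficients are centered and i.i.d. with finite moments, and the link $F$ enforces positivity. We prove that one noise-free X-ray image determines $f$ almost surely in the following cases. For a point source, $F$ may be $t^2$ or any positive real-analytic function with $F'>0$, and $H>1/2$. The range $0<H\le1/2$ is covered for almost every translate of $z$. If $F''/F'$ is periodic, as for $F=\exp$, we require $H>2$ instead. For a parallel beam, the result holds for the same increasing links when $H>2$ and the coefficients have a bounded density, up to a reflection in the finitely many mirror directions of the cube. The hyperparameters need not be known. Where uniqueness holds, the one-view posterior is consistent at prior-almost every $f$. For Besov priors without a link, uniqueness fails.

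Keywords: tomography, wavelets, Besov prior, positivity, uniqueness, posterior consistency.

2020 Mathematics Subject Classification: 65R32, 44A12, 60G60, 62G20.

## 1 Introduction

An X-ray image records the integrals of the attenuation coefficient $f$ over the rays of one beam. We write the measurement as

$$m_\epsilon=Pf+\epsilon W, \tag{1.1}$$

where $f$ is defined on $D=]0,1[^n$, $P$ is the ray transform of the beam, and $W$ is white noise. The image depends on only $n-1$ variables, and $P$ has an infinite-dimensional null space. Finitely many additional views do not remove it (Smith, Solmon and Wagner, 1977). In Bayesian inversion the missing information must come from the prior, and it is a basic question how much a prior can supply. The Bayesian theory of (Monard, Nickl and Paternain, 2019) uses all directions. The recovery guarantees of (Alberti, Felisi, Santacesaria and Trapasso, 2023) use a number of directions that grows with the sparsity level.

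In (Vänskä, Lassas and Siltanen, 2009), the smoothness of a Besov prior is estimated from the fine scales of an X-ray image, which is half a derivative smoother than the object. In the computations of that paper, positivity is imposed by writing $f$ as a square. We combine these two ideas, but place the prior on the underlying variable:

$$f=F(z).$$

The field $z$ is a random wavelet series of smoothness $H$ and amplitude $\sigma$, added to an arbitrary smooth background; see (3.1) for the assumptions. The model includes the Besov priors of (Lassas, Saksman and Siltanen, 2009) with $H>0$. Their exponentials are studied in (Dashti, Harris and Stuart, 2012). It turns out that the fine scales of one image then contain the whole object.

An *increasing link* is a real-analytic $F:\mathbb R\to]0,\infty[$ with $F'>0$. It is *quasi-exponential* if $F''/F'$ is periodic or constant. Thus $e^t$ is quasi-exponential, while $\log(1+e^t)$ and $1/(1+e^{-t})$ are not. We prove the following.

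(a) **Point source.** Let $F$ be $t^2$ or an increasing link that is not quasi-exponential. Then $Pf$ determines $f$ almost surely if $H>1/2$. If $0<H\le1/2$, this holds for almost every translate of $z$ (Theorem 5.2). For quasi-exponential links it holds if $H>2$ (Theorem 6.3).

(b) **Parallel beam.** Let $F$ be any increasing link, let $H>2$, and let the coefficients have a bounded density. Then $Pf$ determines $f$ almost surely, up to a reflection if the beam is normal to a mirror plane of $D$ (Theorem 6.4).

(c) **No link.** If $f=z$ follows a Besov prior, then neither one point source nor finitely many parallel beams determine $f$ almost surely (Theorem 8.1).

"Determines almost surely" means that $P$ is injective on a set which contains $f$ with probability one. In (a) and (b), one set serves for all permitted $H$, $\sigma$, backgrounds and coefficient distributions. Sparsity plays no role: under a Besov prior, $z$ has full support in $C(\overline D)$. Posterior consistency is derived in Theorem 7.1. We do not prove a rate.

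The mechanism is as follows. The local strength of the fine-scale fluctuations of $P[F(z)]$ is itself an X-ray image, that of $wF'(z)^2$, where the weight $w$ accounts for magnification. This new image has fluctuations of its own, which give further images. One exposure thus yields infinitely many, and we show that they are enough.

Several ingredients have precedents. The smoothness of projections of Gaussian fields, and its estimation by quadratic variations, are treated in (Bonami and Estrade, 2003; Biermé and Richard, 2008). In (Lassas, Päivärinta and Saksman, 2008), the local strength of a random potential is recovered from one realization of scattering data. These works recover parameters of a law, whereas we recover the realization. Iterated quadratic variations were used to identify filtrations in (Yor, 1979); see (Crisan, Kouritzin and Xiong, 2009) for the role of quadratic variation in filtering. The distribution of $f$ along each ray is the given data of histogram tomography (Lionheart, 2020). Here it is computed from an ordinary image.

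## 2 Wavelet notation and imaging geometry

Fix a compactly supported orthonormal scaling function $\phi$ and wavelet $\psi$ of class $C^r$, where $r\ge2$ is an integer. The moments of $\psi$ of order at most $r$ vanish, and the translates of $\phi$ reproduce polynomials of degree at most $r$ (Daubechies, 1992). For $\ell\in\{0,1\}^n$, let $\psi^\ell$ be the tensor product whose $i$th factor is $\phi$ if $\ell_i=0$ and $\psi$ if $\ell_i=1$. Put

$$\Lambda_j=\{(j,k,\ell):k\in\mathbb Z^n,\ \ell\ne0\},\qquad \psi_\lambda(y)=\psi^\ell(2^jy-k).$$

A beam consists of the lines through a source $y_0\notin\overline D$, or of the lines parallel to a unit vector $\theta$. Let $d(y)=|y-y_0|$ in the first case and $d=1$ in the second. A ray is labelled by the point $x\in\mathbb R^{n-1}$ where it hits a detector hyperplane, chosen transversal to all rays meeting $\overline D$. The rays meeting $D$ form a bounded convex open set $U$. Let $X(x,s)$, $0\le s\le1$, traverse the chord in $\overline D$ at constant speed from entry to exit. Dividing by the known chord length, we define

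$$Pf(x)=\int_0^1f(X(x,s))\,ds.$$

The map $X$ is locally Lipschitz. It is a smooth embedding of $U_0\times[0,1]$, where $U_0\subset U$ is open and of full measure. By similar triangles, there is a smooth vector $e(x)\neq0$ such that

$$\text{the component of }\partial_{x_1}X\text{ orthogonal to the ray is }d(X)\,e(x). \tag{2.1}$$

Let $\Phi(x,s,y)$ be continuous, $\mathbb Z^n$-periodic in $y$, and compactly supported in $x\in U_0$. Trigonometric approximation in $y$ and the Riemann–Lebesgue lemma give

$$\iint\Phi(x,s,2^jX(x,s))\,ds\,dx\ \longrightarrow\ \iint\int_{[0,1]^n}\Phi(x,s,y)\,dy\,ds\,dx. \tag{2.2}$$

Put $M=4r^2$ and $A_i=(-1)^i\binom{M}{M/2+i}$. The centered difference of order $M$ with vector step $b$ is

$$\Delta_bu=\sum_{|i|\le M/2}A_i\,u(\cdot+ib).$$

Note that $\Delta_{-b}=\Delta_b$. For a scalar $h$, $\Delta_h$ has step $h$ in a specified variable. On the detector this variable is $x_1$.

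## 3 Wavelet distribution model and the texture of X-ray images

Throughout, the random field is

$$z=z_{-1}+\sum_{j\ge0}2^{-jH}\sum_{\lambda\in\Lambda_j}\xi_\lambda\psi_\lambda,\qquad z_{-1}=z_*+\sum_{k\in\mathbb Z^n}\xi_k\psi^0(\cdot-k). \tag{3.1}$$

Here $0<H\le r-n/2$, and $z_*\in C^\infty(\mathbb R^n)$ is deterministic. The coefficients $\xi$ are i.i.d. with mean zero, variance $\sigma^2>0$, and finite moments of all orders. The $B^s_{pp}$ prior, $1\le p<\infty$, is the case $H=s-n/p$ with coefficient density proportional to $\exp(-c|\xi|^p)$.

Let $z_j$ be the partial sum up to scale $j$, and let $\mathcal F_j$ be generated by the coefficients in it. Fix a ball and $0<H'<H$. Only $O(2^{jn})$ wavelets of scale $j$ meet the ball, so a high-moment bound gives

$$|\partial^\kappa(z_j-z_{j-1})|\le\Xi\,2^{j(|\kappa|-H')},\qquad|\kappa|\le r, \tag{3.2}$$

on the ball, where $\Xi$ has finite moments of all orders. In particular $z$ is locally $C^{H'}$ for every $H'<H$.

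We measure texture by the rate at which a critical Sobolev norm diverges. For continuous $u,v$ on an open set $O$, $\chi\in C_c(O)$ and small $h_0$, put

$$E_\delta(u,v;\chi)=\int_\delta^{h_0}\int_O\chi\,\Delta_hu\,\Delta_hv\,dx\,\frac{dh}{h^{1+2\gamma}}.$$

We write $\langle u,v\rangle_\gamma=\rho$ if $\rho$ is continuous and

$$\lim_{\delta\to0}\frac{E_\delta(u,v;\chi)}{\log_2(1/\delta)}=\int_O\chi\rho\,dx\qquad\text{for all }\chi\in C_c(O). \tag{3.3}$$

The choice of $h_0$ is irrelevant. Call $u$ *negligible* if $\langle u,u\rangle_\gamma=0$. We always establish (3.3) for the pairs $(u,u)$, $(v,v)$ and $(u,v)$ together. By the Cauchy–Schwarz inequality, it is then enough to test a suitable countable set of smooth $\chi$, and negligible summands can be discarded.

Define the weight

$$w(y)=\sigma^2d(y)^{2H+1}.$$

For functions of two variables $(w,t)\in]0,\infty[\times\mathbb R$, put

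$$\Gamma(G,K)=w\,G_tK_t.$$

The notation $G(w,z)$ stands for $y\mapsto G(w(y),z(y))$. The next theorem refines the half-derivative rule of (Vänskä et al., 2009) to an identity between images.

**Theorem 3.1.** *Let $G$ and $K$ be finite sums of functions $w^kg(t)$ with $g\in C^\infty(\mathbb R)$. If $H>1/2$, then almost surely*

$$\big\langle P[G(w,z)],P[K(w,z)]\big\rangle_{H+1/2}=c_H\,P[\Gamma(G,K)(w,z)]\quad\text{on }U_0. \tag{3.4}$$

*The function $c_H$ is positive and continuous, and depends only on $H$, the beam and the wavelets. For a point source and $0<H\le1/2$, the same holds for $z(\cdot+\tau)$, for almost every $\tau\in\mathbb R^n$.*

*Proof.* Put $\gamma=H+1/2$, so that $1/2<\gamma\le r-1/2$. Fix $\chi\in C_c^\infty(U_0)$.

*Step 1: linearization.* We use a form of the paraproduct of (Bony, 1981). Let $a_j=G_t(w,z_{j-1})$ and $b_j=K_t(w,z_{j-1})$. Taylor's formula gives

$$G(w,z)=\sum_{j\ge0}a_j\,(z_j-z_{j-1})+R,\qquad R=G(w,z_{-1})+\sum_{j\ge0}R_j,$$

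where

$$R_j=(z_j-z_{j-1})^2\int_0^1(1-\zeta)\,G_{tt}\big(w,z_{j-1}+\zeta(z_j-z_{j-1})\big)\,d\zeta.$$

By (3.2) and the chain rule, there is a finite random $C$ such that, on $\overline D$,

$$|\partial^\kappa a_j|\le C2^{j|\kappa|},\qquad|\partial^\kappa R_j|\le C2^{j(|\kappa|-2H')},\qquad|\kappa|\le r. \tag{3.5}$$

The same applies to $K$.

*Step 2: the main term.* We apply Lemma A.1 to the $\mathcal F_{j-1}$-measurable functions

$$u_\lambda=2^{-jH}P[a_j\psi_\lambda],\qquad v_\lambda=2^{-jH}P[b_j\psi_\lambda],\qquad\lambda\in\Lambda_j.$$

A ray meets $O(2^j)$ supports of scale $j$, each in a set of length $O(2^{-j})$. Hence

$$\sum_{\lambda\in\Lambda_j}\big(|\Delta_hu_\lambda|^2+|\Delta_hv_\lambda|^2\big)\le B_j\,2^{-2j\gamma}\min(1,2^jh)^{2r}. \tag{3.6}$$

Here $B_j$ can be taken $\mathcal F_{j-1}$-measurable, with $\sup B_j<\infty$ by (3.5). This implies (A.1).

Substituting $h=2^{-j}v$, the numbers in (A.2) become

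$$e_j=\int_0^{2^jh_0}Q_j(v)\,\frac{dv}{v^{1+2\gamma}},\qquad Q_j(v)=2^j\int\chi\sum_{\lambda\in\Lambda_j}\Delta_hP[a_j\psi_\lambda]\,\Delta_hP[b_j\psi_\lambda]\,dx.$$

By (3.6), $|Q_j(v)|\le C\min(1,v)^{2r}$. It therefore suffices to find the limit of $Q_j(v)$ for fixed $v$. The kernel

$$\mathcal C(y,y')=\sum_{\ell\ne0}\sum_k\psi^\ell(y-k)\psi^\ell(y'-k)$$

is uniformly continuous, is invariant under simultaneous integer translations, and vanishes for large $|y-y'|$. Write the two ray integrals in $Q_j$ with variables $s$ and $s'=s+2^{-j}\zeta$. Only bounded $\zeta$ contribute. Since $a_j\to G_t(w,z)$ and $b_j\to K_t(w,z)$ uniformly, Taylor expansion of $X$ gives

$$Q_j(v)=\sum_{i,i'}A_iA_{i'}\iiint\chi\,G_tK_t\ \mathcal C\big(2^jX+iv\partial_{x_1}X,\ 2^jX+i'v\partial_{x_1}X+\zeta\partial_sX\big)\,d\zeta\,ds\,dx+o(1).$$

Here $G_tK_t$ is evaluated at $(w(X),z(X))$. Apply (2.2). The mean of $\mathcal C(y+p,y+q)$ over a period is

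$$\sum_{\ell\ne0}\int_{\mathbb R^n}\psi^\ell(y+p)\psi^\ell(y+q)\,dy.$$

Let $\Psi^\ell_x$ be the parallel projection of $\psi^\ell$ in the direction of the ray $x$. Integrating in $\zeta$ and using (2.1), we obtain

$$Q_j(v)\to\iint\chi\,G_tK_t\,|\partial_sX|^{-1}\sum_{\ell\ne0}\big\|\Delta_{v\,d(X)e(x)}\Psi_x^\ell\big\|_{L^2}^2\,ds\,dx.$$

Rescaling $v$ by $d(X)$ produces the factor $d(X)^{2\gamma}$. Thus

$$\sigma^2e_j\to\int\chi\,c_H\,P[\Gamma(G,K)(w,z)]\,dx,\qquad c_H(x)=|\partial_sX|^{-1}\sum_{\ell\ne0}\int_0^\infty\|\Delta_{ve(x)}\Psi_x^\ell\|_{L^2}^2\,\frac{dv}{v^{1+2\gamma}}.$$

Since $0<\gamma<r$, the function $c_H$ is finite and continuous. To see that it is positive, take $\omega$ orthogonal to the ray with some $\omega_i\ne0$, and let $\ell$ be the $i$th unit vector. As $\hat\psi$ is analytic and $\hat\phi(0)\neq0$, we have $\widehat{\psi^\ell}(\zeta\omega)\ne0$ for small $\zeta\ne0$. By the Fourier slice theorem $\Psi_x^\ell\ne0$. This function has compact support, so its differences are nonzero.

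*Step 3: the remainder is negligible.* If $H>1/2$, choose $H'$ with $2H'>\gamma$. Then (3.5) gives

$$|\Delta_hPR|\le C\sum_{j\ge0}2^{-2jH'}\min(1,2^jh)^r=o(h^\gamma).$$

Now let $H\le1/2$, with a point source. Step 2 does not use the position of $D$, so it applies to every translate of $z$. By linearity, take $G=w^kg(t)$. The remainder for $z(\cdot+\tau)$ is $w^kR^g(\cdot+\tau)$, where $R^g$ is the remainder for $g(z)$. For $\tau$ in a fixed ball we may multiply $R^g$ by a cutoff. Choosing $H'>H/2$, we get a compactly supported function in $C^{2H'}$, hence in the Sobolev space $W^{H,2}(\mathbb R^n)$.

We adapt the usual half-derivative estimate for the ray transform (Natterer, 2001). Let $I(x,\omega)=P[w^ke^{i\omega\cdot y}](x)$, and let $\theta(x)$ be the direction of the ray. One integration by parts in $s$ gives, locally in $x$,

$$|\partial_{x_1}^lI(x,\omega)|\le C(1+|\omega|)^l\,(1+|\omega\cdot\theta(x)|)^{-1},\qquad l\le M.$$

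The map $\theta(x)$ is a diffeomorphism into the sphere, so the last factor has local $L^2(dx)$ norm $O((1+|\omega|)^{-1/2})$. Consequently

$$\int|\chi|\,|\Delta_hI|^2\,dx\le C(1+|\omega|)^{-1}\min\big(1,h(1+|\omega|)\big)^{2M}.$$

Plancherel's theorem in $\tau$, followed by integration in $h$, gives

$$\int E_0\big(P[w^kR^g(\cdot+\tau)],P[w^kR^g(\cdot+\tau)];|\chi|\big)\,d\tau\le C\int|\widehat{R^g}(\omega)|^2(1+|\omega|)^{2H}\,d\omega<\infty.$$

By Fubini's theorem, for almost every $\tau$ the image of the remainder is almost surely negligible. □

## 4 Link functions

Let $\mathcal A$ be the smallest linear space of functions of $(w,t)$ that contains $F(t)$ and is closed under $\Gamma$. It is spanned by countably many functions $w^kg(t)$ with $g$ analytic. Let $\overline{\mathcal A}$ be its closure under locally uniform convergence.

If $F$ is quasi-exponential, let $\alpha$ be the mean of $F''/F'$. Since $F>0$, the derivative $F'$ is integrable at $-\infty$, and so $\alpha>0$.

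**Theorem 4.1.**

*i) If $F(t)=t^2$, then $\overline{\mathcal A}$ contains $g(w)t^2$ for every continuous $g$.*

*ii) If $F$ is an increasing link and is not quasi-exponential, then $\overline{\mathcal A}$ contains all continuous functions.*

*iii) If $F$ is quasi-exponential, then $\overline{\mathcal A}$ contains $w^{-1}g(t+\alpha^{-1}\log w)$ for every continuous $g$.*

*Proof.* Part i) follows from $\Gamma(t^2,w^kt^2)=4w^{k+1}t^2$ and the Weierstrass theorem.

Let $F$ be increasing. We construct an algebra to which the Stone–Weierstrass theorem applies. Put

$$V=wF'\partial_t,\qquad\Phi=VF=wF'^2,\qquad\{a,c\}=aVc-cVa.$$

Let $L$ be the smallest linear space that contains $VG/\Phi$ for all $G\in\mathcal A$ and is closed under $\{\cdot,\cdot\}$. If $a=VG/\Phi$, then $aV=\Gamma(G,\cdot)$. Moreover, the commutator of $aV$ and $cV$ is $\{a,c\}V$. Hence $aV$ maps $\mathcal A$ into itself for every $a\in L$. In particular,

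$$L\Phi\subset\mathcal A. \tag{4.1}$$

Taking $G=F$, $\Phi$ and $V\Phi$, we see that $L$ contains

$$1,\qquad b:=V\Phi/\Phi=2wF'',\qquad Vb+b^2.$$

It also contains $\{1,b\}=Vb$, and therefore $b^2$.

We use an identity known from the theory of Lie algebras of vector fields on the line; see (Razmyslov, 1985):

$$\sum_{\pi\in S_3}\operatorname{sgn}(\pi)\,\{a_{\pi(1)},\{a_{\pi(2)},\{a_{\pi(3)},c\}\}\}=-2\det\big(V^{i-1}a_k\big)_{i,k=1}^3\,c. \tag{4.2}$$

To verify it, note that every term on the left contains three derivatives in total. By antisymmetry, the three functions $a_k$ must carry distinct numbers of derivatives, hence $0$, $1$ and $2$. The left side is thus a universal multiple of the determinant times $c$. For $V=\partial_u$, $a_k=u^{k-1}$ and $c=1$, it equals $-4$ and the determinant equals $2$.

Let $\mathcal R=\{\rho\in L:\rho L\subset L\}$. This is an algebra containing the constants. Applying (4.2) to $1,b,b^2$ shows that

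$$\rho_0:=(Vb)^3=8w^6(F'F''')^3\in\mathcal R.$$

Since $(aV\rho)c=\{a,\rho c\}-\rho\{a,c\}$, we also have

$$aV\rho\in\mathcal R\qquad(a\in L,\ \rho\in\mathcal R). \tag{4.3}$$

The function $F'F'''$ is not a constant $k$. If $k\le0$, then $F'$ would be positive and concave on $\mathbb R$, hence constant, contradicting its integrability at $-\infty$. If $k>0$, then $F'$ would be convex and would tend to zero at $-\infty$, while its second derivative $k/F'$ would tend to infinity. This is impossible too. Thus $V\rho_0$ has only isolated zeros on each line $w=\text{const}$.

Suppose that $\mathcal R$ does not separate two distinct points $(w_1,t_1)$ and $(w_2,t_2)$. Let $t_i(\zeta)$ solve $t_i'=w_iF'(t_i)$, $t_i(0)=t_i$. Because $V\mathcal R\subset\mathcal R$, each $\rho\in\mathcal R$ has the same Taylor series along the two trajectories. By analyticity, it has the same values for small $\zeta$. Apply this to $V\rho_0$ and $bV\rho_0$, which belong to $\mathcal R$ by (4.3). It follows that $b$ agrees along the trajectories.

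Since $\frac{d}{d\zeta}\log F'(t_i(\zeta))=b/2$, there is $c>0$ with $F'(t_1(\zeta))=cF'(t_2(\zeta))$. Therefore $t_1(\zeta)=q\,t_2(\zeta)+T$ with $q=cw_1/w_2$ and a constant $T$. By analyticity,

$$F'(qt+T)=cF'(t),\qquad t\in\mathbb R.$$

If $q\ne1$, evaluation at the fixed point of $t\mapsto qt+T$ gives $c=1$. Iterating this map or its inverse then shows that $F'$ is constant, a contradiction. Hence

$$q=1,\qquad c=w_2/w_1,\qquad T=t_1-t_2.$$

Here $T\ne0$, since otherwise $c=1$ and the points coincide. So $F''/F'$ has period $T$, and $\alpha T=\log c$. This shows that $F$ is quasi-exponential and that

$$w_1F'(t_1)=w_2F'(t_2),\qquad t_1+\alpha^{-1}\log w_1=t_2+\alpha^{-1}\log w_2. \tag{4.4}$$

By the Stone–Weierstrass theorem, the closure of $\mathcal R$ contains every continuous function that agrees on all pairs not separated by $\mathcal R$. In case ii) there are no such pairs. In case iii), (4.4) shows that the closure contains $(wF')^{-2}g(t+\alpha^{-1}\log w)$. Multiplying by $\Phi>0$ and using (4.1) completes the proof. □

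## 5 Reconstructing the attenuation coefficient

Fix a link $F$, either increasing or $t^2$. A deterministic triple $(z,H,\sigma)$, with $z\in C(\overline D)$, $0<H\le r-n/2$ and $\sigma>0$, is *admissible* if $z$ does not vanish identically on any open set and (3.4) holds for all $G,K\in\mathcal A$.

In each case of Theorem 3.1 the random triple is almost surely admissible. Indeed, $\mathcal A$ has a countable basis, and every ball contains the supports of infinitely many wavelets, whose coefficients almost surely are not all equal to prescribed values.

**Lemma 5.1.** *Let $(z,H,\sigma)$ and $(\tilde z,\tilde H,\tilde\sigma)$ be admissible, with $P[F(z)]=P[F(\tilde z)]$. Then $H=\tilde H$, $\sigma=\tilde\sigma$, and*

$$P[G(w,z)]=P[G(w,\tilde z)]\quad\text{on }U_0,\qquad G\in\overline{\mathcal A}. \tag{5.1}$$

*Proof.* Let $u$ be the common image. By (3.4), $\langle u,u\rangle_{H+1/2}$ and $\langle u,u\rangle_{\tilde H+1/2}$ both exist and are not identically zero. But the existence of $\langle u,u\rangle_\gamma$ forces $\langle u,u\rangle_{\gamma'}=0$ for $\gamma'<\gamma$. Hence $H=\tilde H$.

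Put $\tilde w=\tilde\sigma^2d^{2H+1}$. The set of $G\in\mathcal A$ with $P[G(w,z)]=P[G(\tilde w,\tilde z)]$ is linear and contains $F$. It is closed under $\Gamma$ by (3.4), because $c_H>0$. The equality therefore holds on $\mathcal A$, and so on $\overline{\mathcal A}$.

For an increasing link, Theorem 4.1 allows $G=1/w$, which gives $\sigma=\tilde\sigma$. For the square, suppose that $\sigma<\tilde\sigma$. On a given ray, take $G=g(w)t^2$, where $g\ge0$ is positive exactly below the minimum of $\tilde w$ on that ray. We find that $z(X(x,s))=0$ whenever $w(X(x,s))<\tilde w(X(x,0))$. These points include an open set, a contradiction. The case $\sigma>\tilde\sigma$ is symmetric. □

**Theorem 5.2.** *Consider a point source. Let $F$ be $t^2$ or an increasing link that is not quasi-exponential. There is a set $\mathcal G$ of triples $(f,H,\sigma)$, depending only on $F$, the beam and the wavelets, on which $(f,H,\sigma)\mapsto Pf$ is injective, and such that for every field (3.1):*

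*i) if $H>1/2$, then $(F(z),H,\sigma)\in\mathcal G$ almost surely;*

*ii) if $0<H\le1/2$, then $(F(z(\cdot+\tau)),H,\sigma)\in\mathcal G$ almost surely, for almost every $\tau\in\mathbb R^n$.*

*Proof.* Let $\mathcal G$ consist of the triples $(F(z),H,\sigma)$ with $(z,H,\sigma)$ admissible. Statements i) and ii) were noted above. Suppose that two members have the same image. By Lemma 5.1 their parameters agree. By Theorem 4.1 we can use $G=g(w)F(t)$ in (5.1), and so

$$\int_0^1g\big(w(X(x,s))\big)\,(f-\tilde f)(X(x,s))\,ds=0$$

for all continuous $g$ and all $x\in U_0$. The weight $w$ is strictly increasing along each ray. Hence $f=\tilde f$ on these rays, and on $\overline D$ by continuity. □

## 6 Reconstructing from the distribution along rays

For a parallel beam or a quasi-exponential link, the preceding argument does not locate the values of $z$ on a ray. We recover their positions from the texture of their distribution. In this section $F$ is increasing and $H>2$. Put $\beta=1/\alpha$ if $F$ is quasi-exponential and $\beta=0$ otherwise, and set

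$$Z=(z+\beta\log w)\circ X,\qquad\mu=H-1.$$

An admissible triple with $H>2$ is *regular* if it has the following properties, where differences are taken in $s$.

(R1) $z\in C^{H'}(\overline D)$ for all $H'<H$.

(R2) $\langle Z_s,Z_s\rangle_\mu=\sigma^2c'_H(x)$ on $U_0\times]0,1[$, with $c'_H>0$ given by (B.1).

(R3) As $h\to0$, locally uniformly in $x\in U_0$, in distinct $s,s'\in]0,1[$ and in $q,q'\ne0$,

$$h^{-2/3}\int_0^{h^{2/3}}(\Delta_{hq}Z_s)(x,s+q\zeta)\,(\Delta_{hq'}Z_s)(x,s'+q'\zeta)\,d\zeta=o(h^{2\mu}).$$

For a parallel beam we require two more properties.

(R4) For almost every $x$, the curve $s\mapsto(Z,Z_s^2,Z_{ss})(x,s)$ is injective on $[0,1]$, and $Z_s(x,\cdot)\ne0$ almost everywhere.

(R5) There is no $x\in U$ with $Z(x,s)=Z(x,1-s)$ for all $s$.

Lemma B.1 verifies these properties for the random field.

Call $(x_0,t_0)$ *good* for $Z$ if $x_0\in U_0$ and $t_0$ is neither a critical value nor an endpoint value of $Z(x_0,\cdot)$. By Sard's theorem, the good $t_0$ form a dense open set for each $x_0$. In a small neighborhood $O$ of a good point, the solutions of $Z(x,s)=t$ are finitely many separated functions $s_i(x,t)$. Put

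$$p_i=|Z_s(x,s_i)|>0,\qquad w_i=w(X(x,s_i)).$$

**Lemma 6.1.** *For a regular triple and smooth functions $g(w,p)$, $k(w,p)$ on $]0,\infty[^2$, with differences taken in $t$,*

$$\big\langle g(w_i,p_i),k(w_{i'},p_{i'})\big\rangle_\mu=\delta_{ii'}\,\sigma^2c'_H\,p_i^{-2\mu}\,(g_pk_p)(w_i,p_i)\quad\text{on }O. \tag{6.1}$$

*Proof.* Fix a non-integer $\nu$ with $\max(1,\mu-1/24)<\nu<\mu$. All estimates will be locally uniform in $x$, which we suppress. Write $u=Z_s\in C^\nu$, $S=s_i\in C^{\nu+1}$ and $\bar g(s,u)=g(w(X(x,s)),|u|)$. The function $\bar g$ is smooth near the values that occur.

We first prove a chain rule of paracomposition type, cf. (Alinhac, 1986):

$$\Delta_h\big[\bar g(S,u\circ S)\big](t)=\bar g_u\big(S(t),u(S(t))\big)\,(\Delta_{hS'(t)}u)(S(t))+O(h^{\mu+1/2}). \tag{6.2}$$

Let $\eta=h^{1-1/(4r)}$. Mollify $u$ and $S$ at scale $\eta$, using a compactly supported kernel whose moments of orders $1,\dots,r$ vanish. With $\rho=u-u_\eta$ we have

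$$|\rho|\le C\eta^\nu,\qquad|\rho'|\le C\eta^{\nu-1},\qquad|S-S_\eta|\le C\eta^{\nu+1}.$$

The derivatives of $u_\eta$ and $S_\eta$ of order $l\ge1$ are $O(\eta^{1-l})$. Since $2\nu>\nu+1$,

$$\bar g(S,u\circ S)=\bar g(S_\eta,u_\eta\circ S_\eta)+\bar g_u(S,u\circ S)\,\rho\circ S+O(\eta^{\nu+1}).$$

The difference $\Delta_h$ of the first term is $O((h/\eta)^M)=O(h^r)$. At each point $t+lh$ of the difference, freeze the Lipschitz coefficient $\bar g_u$ at $t$ and replace $S(t+lh)$ by $S(t)+lhS'(t)$. The error is $O(h\eta^\nu+h^2\eta^{\nu-1})=O(\eta^{\nu+1})$. Finally, $\Delta_{hS'}\rho=\Delta_{hS'}u+O(h^r)$. Both $h^r$ and $\eta^{\nu+1}$ are $O(h^{\mu+1/2})$, which proves (6.2).

Note that $\Delta_{hq}u=O(h^\nu)$ for bounded $q$. In a product of two expressions (6.2), the error terms therefore contribute $o(h^{2\mu})$ and can be dropped.

Let $i=i'$. In $E_\delta$, substitute $s=S(t)$ and $h'=h/p_i$. The second substitution gives the factor $p_i^{-2\mu}$. The lower limit $\delta/p_i$ lies between two constant multiples of $\delta$. After splitting the weight into positive and negative parts, monotonicity shows that this does not affect the limit (3.3). Now (R2) gives (6.1).

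Let $i\ne i'$ and let $\chi$ be smooth. Divide the $t$-axis into intervals of length $h^{2/3}$. On each, replace $s_i$ and $s_{i'}$ by their tangent lines at the left endpoint. Their values change by $O(h^{4/3})$ and their slopes by $O(h^{2/3})$. The weights $A_l$ and $lA_l$ annihilate polynomials of degree at most $M-2$, so

$$\partial_s(\Delta_{hq}u)=O(h^{\nu-1}),\qquad\partial_q(\Delta_{hq}u)=O(h^\nu).$$

The replacement, together with freezing the Lipschitz weight $\chi\bar g_u\bar k_u$, thus changes the integrand by $O(h^{2\nu+1/3})=o(h^{2\mu})$. By (R3), the average over each interval is now $o(h^{2\mu})$. Hence the limit (3.3) is zero. □

**Lemma 6.2.** *Suppose that two regular triples have the same image. Near every point that is good for both,*

$$\sum_i\frac1{w_ip_i}\,\delta_{w_ip_i^{2H+1}}=\sum_i\frac1{\tilde w_i\tilde p_i}\,\delta_{\tilde w_i\tilde p_i^{2H+1}} \tag{6.3}$$

*as measures on $]0,\infty[$.*

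*Proof.* By Lemma 5.1 and Theorem 4.1, the parameters agree, and $Z(x,\cdot)$ and $\tilde Z(x,\cdot)$ push the measure $ds/w$ forward to the same measure. Put

$$T_k(x,t)=\sum_i(w_ip_i)^{-1}\big(w_ip_i^{2H+1}\big)^{-k}.$$

The density of the pushed-forward measure is $T_0$, so $T_0=\tilde T_0$. Lemma 6.1 gives

$$\langle T_0,T_k\rangle_\mu=\sigma^2c'_H\,\big(1+k(2H+1)\big)\,T_{k+1}.$$

By induction, $T_k=\tilde T_k$ for all $k\ge0$. The two finitely supported measures in (6.3) thus have the same negative moments, and so they are equal. □

**Theorem 6.3.** *Consider a point source and a quasi-exponential link $F$. There is a set $\mathcal G$ of triples, depending only on $F$, the beam and the wavelets, on which $(f,H,\sigma)\mapsto Pf$ is injective, and which almost surely contains $(F(z),H,\sigma)$ for every field (3.1) with $H>2$.*

*Proof.* Let $\mathcal G$ consist of the triples $(F(z),H,\sigma)$ with $(z,H,\sigma)$ regular. The last assertion follows from Lemma B.1.

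Take two regular triples with the same image, and work near a point that is good for both. For $i\ne i'$, Lemma 6.1 shows that

$$v=w_ip_i^{2H+1}-w_{i'}p_{i'}^{2H+1}$$

has $\langle v,v\rangle_\mu>0$. So $v$ cannot vanish on an open set. The atoms on each side of (6.3) are therefore distinct on a dense open set.

The location and mass of such an atom determine $p_i$ and $w_i$. Since $w$ is strictly increasing along the ray, $w_i$ determines $s_i$. By continuity, $Z(x,\cdot)$ and $\tilde Z(x,\cdot)$ have the same level set at every common good level. Hence $Z=\tilde Z$ wherever $Z_s\ne0$. These points are dense by (R2), and so $z=\tilde z$. □

Call $\theta$ a *mirror direction* if it is normal to a plane of symmetry of $D$. These are the coordinate directions and the sums and differences of two of them.

**Theorem 6.4.** *Consider a parallel beam with direction $\theta$ and any increasing link $F$. There is a set $\mathcal G$ of triples, depending only on $F$, the beam and the wavelets, with the following properties.*

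*i) It almost surely contains $(F(z),H,\sigma)$ for every field (3.1) with $H>2$ whose coefficients have a bounded density.*

*ii) Two members with the same image have the same $H$ and $\sigma$. Moreover, either $\tilde f=f$, or $\theta$ is a mirror direction and $\tilde f$ is the corresponding mirror image of $f$.*

*Proof.* Define $\mathcal G$ by the regular triples as before. Part i) follows from Lemma B.1. In part ii), the parameters agree by Lemma 5.1. Since $w$ is constant, (6.3) says that the multisets $\{p_i\}$ and $\{\tilde p_i\}$ agree.

Fix $x\in U_0$ at which (R4) holds for both triples, and denote the two injective curves by $J$ and $\tilde J$. Let $t$ be a common good level. For each $i$ there is an $i'$ such that $\tilde p_i=p_{i'}$ along a sequence of distinct levels tending to $t$. The two functions then have the same value and derivative at $t$. Because

$$\partial_t(p_{i'}^2)=2Z_{ss}(x,s_{i'}),$$

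we get $\tilde J(\tilde s_i)=J(s_{i'})$. The points $\tilde s_i$ obtained in this way are dense in $[0,1]$, by (R4). By compactness and symmetry, $J$ and $\tilde J$ have the same range.

Thus $\varphi=J^{-1}\circ\tilde J$ is a homeomorphism of $[0,1]$, with $\tilde Z=Z\circ\varphi$ and $|\tilde Z_s|=|Z_s\circ\varphi|$. On the open set where $\tilde Z_s\ne0$, it is $C^1$ and $|\varphi'|=1$. This set has full measure and $\varphi$ is monotone, so $|\varphi(s)-\varphi(s')|\ge|s-s'|$. It follows that $\varphi(s)=s$ or $\varphi(s)=1-s$.

The set of $x\in U$ with $\tilde Z(x,\cdot)=Z(x,\cdot)$ and the set with $\tilde Z(x,\cdot)=Z(x,1-\cdot)$ are closed in $U$. Their union has full measure, hence equals $U$. They are disjoint by (R5). Since $U$ is connected, one of them is all of $U$. In the first case $\tilde z=z$.

In the second case, take $\theta^\perp$ as the detector, and let $x+m(x)\theta$ be the midpoint of the chord. The function $m$ is continuous and piecewise affine, and

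$$\tilde z(x+\zeta\theta)=z\big(x+(2m(x)-\zeta)\theta\big).$$

By (R5), every chord has an interior point where $\theta\cdot\nabla z\ne0$. Both $z$ and $\tilde z$ are $C^1$, so the implicit function theorem shows that $m$ is $C^1$. Therefore $m$ is affine.

Reversal of the chords is then an affine map of the cube onto itself, and every such map is an isometry. This one fixes a hyperplane and reverses $\theta$. It is thus a mirror symmetry with normal $\theta$. □

## 7 Noise model

Return to (1.1), with $W$ Gaussian white noise on $L^2(U)$ independent of $f$. Uniqueness gives consistency by the argument of (Doob, 1949).

**Theorem 7.1.** *Let $\Pi$ be the law of $f$ in one of the cases covered by Theorem 5.2, by Theorem 6.3, or by Theorem 6.4 with $\theta$ not a mirror direction. For $\Pi$-almost every $f_0$ and every $\eta>0$,*

$$\Pi\big(\|f-f_0\|_\infty>\eta\ \big|\ m_\epsilon\big)\to0\qquad\text{as }\epsilon\to0,$$

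*in probability, when $m_\epsilon=Pf_0+\epsilon W$.*

*Proof.* Apply Lusin's theorem to the map from the coefficient sequence to $f$. It shows that $\Pi$ is carried by a $\sigma$-compact subset of $C(\overline D)$ on which $P$ is injective. The inverse of $P$ on this set is Borel measurable.

Realize the data as $m_\epsilon=Pf+B_T/T$, where $T=\epsilon^{-2}$ and $B$ is a cylindrical Brownian motion. The likelihood of all observations up to time $T$ depends only on the last one. All observations together determine $Pf$, and hence $f$. By martingale convergence,

$$\Pi(O\mid m_\epsilon)\to1_O(f)$$

almost surely, simultaneously for all $O$ in a countable base of $C(\overline D)$. Fubini's theorem gives the claim. □

## 8 Examples

**The square.** For $f=z^2$ and a point source, with $H$ and $\sigma$ given, the inversion in Theorem 5.2 is explicit. Define

$$u_0=Pf,\qquad u_{k+1}=\frac{\langle u_0,u_k\rangle_{H+1/2}}{4\sigma^2c_H}.$$

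Then $u_k=P[d^{k(2H+1)}f]$, and a Hausdorff moment problem on each ray gives $f$. For a parallel beam the iteration only reproduces $Pf$, and we make no claim about that case.

**The exponential.** For $f=e^z$, a parallel beam and $H>1/2$, Theorem 3.1 gives

$$P[f^{k+1}]=\frac{\langle Pf,P[f^k]\rangle_{H+1/2}}{k\sigma^2c_H},\qquad k\ge1.$$

So one image determines the histogram of $f$ on every ray. The assumption $H>2$ is used only to put the values in order.

**No link.** For $F(t)=t$ the function $\Gamma(F,F)=w$ carries no information on the realization. The failure is not a defect of the method.

**Theorem 8.1.** *Let $f=z$ be given by (3.1), with coefficient density proportional to $\exp(-c|\xi|^p)$, $1\le p<\infty$. Let the data be the image from one point source, or the images from finitely many parallel beams. Then the data map is not injective on any set of probability one.*

*Proof.* There is a nonzero $g\in C_c^\infty(D)$ with zero data. For a point source, take the radial derivative of a bump function. For parallel beams, differentiate a bump function once in each beam direction.

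Adding $g$ shifts finitely many scaling coefficients. By the vanishing moments, it shifts $O(2^{jn})$ coefficients $\xi_\lambda$ on scale $j$, each by $O(2^{j(H-r-1)})$. Since $H\le r-n/2$, the shifts are square summable.

An i.i.d. sequence with a positive density of finite Fisher information has a law equivalent to that of each $\ell^2$ translate (Shepp, 1965). Hence a set that almost surely contains $z$ also almost surely contains $z+g$. □

## 9 Conclusions

Empirical Besov priors use the fine scales of an X-ray image to estimate a smoothness parameter. We have shown that, with a positivity link and under the assumptions of Theorems 5.2, 6.3 and 6.4, the same fine scales determine the attenuation coefficient itself, apart from the possible mirror ambiguity. The null space of $P$ is still present. However, the link ties the size of the local fluctuations of $f$ to the value of $f$, and adding an invisible function violates this relation.

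The results hold almost surely under the model. They do not cover a prescribed object such as a piecewise constant phantom. The reconstruction uses repeated limits over arbitrarily fine scales, so it should be expected to be very sensitive to noise and to the choice of link. The rate in Theorem 7.1 remains open. So does uniqueness for $H\le2$ with a parallel beam or a quasi-exponential link.

## A On convergence of quadratic random series

We use the Marcinkiewicz–Zygmund inequality in the form

$$\Big\|\sum c_\lambda\xi_\lambda\Big\|_{L^p(\mathbb P)}\le C_p\Big(\sum c_\lambda^2\Big)^{1/2},\qquad p\ge2.$$

**Lemma A.1.** *Let $u=\sum_{j\ge0}\sum_{\lambda\in\Lambda_j}\xi_\lambda u_\lambda$ and $v=\sum_{j\ge0}\sum_{\lambda\in\Lambda_j}\xi_\lambda v_\lambda$ converge locally uniformly, with locally finite inner sums. Assume that $u_\lambda,v_\lambda$ are continuous and $\mathcal F_{j-1}$-measurable for $\lambda\in\Lambda_j$. Suppose that, on the support of $\chi$ and for $h\le h_0$,*

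$$\sum_{\lambda\in\Lambda_j}\big(|\Delta_hu_\lambda|^2+|\Delta_hv_\lambda|^2\big)\le B_j\,h^{2\gamma}\min\big(2^jh,(2^jh)^{-1}\big), \tag{A.1}$$

*where $B_j$ is $\mathcal F_{j-1}$-measurable and $\sup B_j<\infty$ almost surely. If*

$$e_j:=\sum_{\lambda\in\Lambda_j}E_0(u_\lambda,v_\lambda;\chi)\to e_\infty \tag{A.2}$$

*almost surely, then $E_\delta(u,v;\chi)/\log_2(1/\delta)\to\sigma^2e_\infty$ almost surely.*

*Proof.* Let $J=\lfloor\log_2(1/\delta)\rfloor$. We prove that $E_\delta-\sigma^2\sum_{j\le J}e_j=o(J)$ almost surely. Multiplying the terms of scale $j$ by $1_{\{B_j\le N\}}$, and afterwards letting $N\to\infty$, we may assume that the $B_j$ are bounded by a constant.

Put $U_j=h^{-\gamma}\sum_{\Lambda_j}\xi_\lambda\Delta_hu_\lambda$, and define $V_j$ likewise. Let $\Omega(v)=\min(v,1/v)^{1/2}$. Conditioning on $\mathcal F_{j-1}$ gives

$$\|U_j(x,h)\|_{L^4(\mathbb P)}+\|V_j(x,h)\|_{L^4(\mathbb P)}\le C\,\Omega(2^jh).$$

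Note that $\sum_j\Omega(2^jh)\le C$. Set

$$I_{ij}=\int_0^{h_0}\int\chi\,U_iV_j\,dx\,\frac{dh}h.$$

The difference $E_\delta-\sum_{i,j\le J}I_{ij}$ involves only terms with $i,j\le J$ and $h\le2^{-J}$, and terms with $\max(i,j)>J$ and $h\ge2^{-J-1}$. Uniformly for $2^{-J-1}<\delta\le2^{-J}$, it is bounded by a random variable $D_J$ with

$$\|D_J\|_{L^2(\mathbb P)}\le C\int_0^{2^{-J}}2^Jh\,\frac{dh}h+C\int_{2^{-J-1}}^\infty(2^Jh)^{-1/2}\,\frac{dh}h\le C.$$

Thus $\sum D_J^2/J^2<\infty$, and $D_J=o(J)$, almost surely.

Finally, $\sum_{i,j\le J}I_{ij}=\sum_{j\le J}Y_j$, where $Y_j=I_{jj}+\sum_{i<j}(I_{ij}+I_{ji})$. The variables $Y_j$ are $\mathcal F_j$-measurable and satisfy

$$\|Y_j\|_{L^2(\mathbb P)}\le C\int_0^\infty\Omega(2^jh)\,\frac{dh}h\le C,\qquad\mathbb E(Y_j\mid\mathcal F_{j-1})=\sigma^2e_j.$$

The strong law for martingale differences completes the proof. □

## B On wavelet series along rays

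**Lemma B.1.** *If $H>2$, the field (3.1) almost surely satisfies (R1)–(R3). If, in addition, the beam is parallel and the coefficients have a bounded density, it almost surely satisfies (R4) and (R5).*

*Proof.* Property (R1) follows from (3.2). The term $z_{-1}+\beta\log w$ and any fixed number of scales contribute $O(h^{r-1})=O(h^{\mu+1})$ to $\Delta_hZ_s$. They can therefore be discarded in (R2) and (R3).

*(R2).* Put $b(x)=\partial_sX$. Apply Lemma A.1 with exponent $\mu$ to

$$u_\lambda=v_\lambda=2^{-j\mu}(b\cdot\nabla\psi^\ell)(2^jX-k).$$

At a given point, boundedly many $\Delta_hu_\lambda$ of scale $j$ are nonzero, and each is $O(2^{-j\mu}\min(1,2^jh)^{r-1})$. This gives (A.1). Substitute $h=2^{-j}v$, and use (2.2) and dominated convergence. We get $e_j\to\iint\chi c'_H\,ds\,dx$, where

$$c'_H(x)=\sum_{\ell\ne0}\int_0^\infty\big\|\Delta_{vb(x)}\big(b(x)\cdot\nabla\psi^\ell\big)\big\|^2_{L^2(\mathbb R^n)}\,\frac{dv}{v^{1+2\mu}}. \tag{B.1}$$

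This function is continuous. It is positive because $b\cdot\nabla\psi^\ell$ is nonzero and compactly supported.

*(R3).* Fix a compact set of parameters, let $\nu$ be as in Lemma 6.1, and put $l=h^{2/3}$. For small $h$, the two ray segments involved stay a fixed distance apart. After discarding finitely many scales, no wavelet meets both. The two factors $Y(\zeta)$ and $Y'(\zeta)$ in (R3) are then independent. By (3.2), all moments of $h^{-\nu}\|Y'\|_\infty$ are bounded.

Conditionally on $Y'$, the average $I=l^{-1}\int_0^lYY'\,d\zeta$ has the form $\sum c_\lambda\xi_\lambda$. On scale $j$, at most $C\max(1,2^jl)$ coefficients are nonzero, and

$$|c_\lambda|\le C\|Y'\|_\infty\,2^{-j\mu}\min(1,2^jh)^{r-1}\min(1,2^{-j}/l).$$

Since $r-1\ge\mu+1$, summation gives $\sum c_\lambda^2\le C\|Y'\|_\infty^2h^{2\mu+1}/l$. Hence, for every $p$,

$$\|I\|_{L^p(\mathbb P)}\le C_ph^{\mu+\nu+1/6}\le C_ph^{2\mu+1/8}.$$

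For $2^{-N-1}\le h\le2^{-N}$, choose a net of mesh $2^{-N(2\mu+1)}$ in $(x,s,s',q,q',h)$. It has $O(2^{CN})$ points. Markov's inequality with large $p$ and the Borel–Cantelli lemma give $|I|\le h^{2\mu+1/16}$ on the net for all large $N$. As $Z_s$ is locally Lipschitz, $I$ is Lipschitz in these parameters with constant $O(h^{-1/3})$. The error between net points is thus $O(h^{2\mu+2/3})$, and (R3) follows.

*(R4) and (R5).* We use the covering argument of (Bulinskaya, 1961). Finite linear combinations of the basis functions realize arbitrary 2-jets at finitely many distinct points. Indeed, the functions $\psi^0(2^j\cdot-k)$ are such combinations, they reproduce quadratic polynomials, and their supports are small for large $j$.

Let $Y(q)\in\mathbb R^m$ consist of $m$ linearly independent linear functionals of such jets of $z$, depending continuously on a $k$-dimensional parameter $q$. Near each parameter value, we can select $m$ coefficients on which $Y$ depends through a uniformly invertible matrix. Conditioning on the other coefficients shows that $Y(q)$ has a density bounded locally uniformly in $q$.

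Suppose that the components of $Y$ are locally Hölder with exponents $\beta_i\le1$, and that $\sum\beta_i>k$. Cover a compact parameter set by $O(\varepsilon^{-k})$ balls of radius $\varepsilon$ centered in the set. On the event that the Hölder constants are at most $N$, a zero in a ball forces $|Y_i|\le N\varepsilon^{\beta_i}$ at its center. The total probability of this is $O(\varepsilon^{\sum\beta_i-k})$, which tends to zero. So $Y$ almost surely has no zero.

For fixed $x$, apply this with $q=(s,s')$, $s\ne s'$, to

$$Y=\big(Z(s)-Z(s'),\ Z_s(s)\pm Z_s(s'),\ Z_{ss}(s)-Z_{ss}(s')\big).$$

The first two components are Lipschitz, and the third has a positive Hölder exponent because $H>2$. This proves injectivity of the curve in (R4). Also, $Z_s(x,s)$ has a density for each $(x,s)$. Fubini's theorem now gives (R4).

For (R5), fix $0<s_1<\dots<s_n<1/2$ and take

$$Y_i(x)=Z(x,s_i)-Z(x,1-s_i),\qquad i=1,\dots,n.$$

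These are $n$ locally Lipschitz functions of $n-1$ variables, so almost surely they have no common zero. □
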